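\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\title{Deterministic Sampling of Sparse Trigonometric Polynomials with Nearly Linearly Many Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu showed that orthogonal matching pursuit and basis pursuit recover every $M$-sparse trigonometric polynomial of degree $q$ in $d$ variables from $O(q+M^2d^2)$ explicit samples. We construct sampling sets of size $Md\exp(O((\log\log Mqd)^2))$ from which both algorithms recover every such polynomial, the former with more than $M$ iterations. For fixed $q$ we reduce the size to $M(\log M)^{O(1)}\log D$, where $D=(2q+1)^d$. This is linear in $\log D$, and for basis pursuit it is optimal up to a power of $\log M$.
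\end{abstract}

\section{Introduction}

Let $q,d\ge1$, $\Gamma=[-q,q]^d\cap\Z^d$ and $D=|\Gamma|=(2q+1)^d$. Write $e(t)=e^{2\pi it}$. We denote by $\Pi_q^d(M)$ the set of polynomials
$$
f(x)=\sum_{k\in\Gamma}c_k\,e(k\cdot x),\qquad x\in[0,1]^d,
$$
with at most $M$ nonzero coefficients. The values of $f$ on $X=\{x_1,\dots,x_N\}$ form the vector $y=\mathcal F_Xc$, where $(\mathcal F_X)_{j,k}=e(k\cdot x_j)$. We look for one small explicit set $X$ from which every $f\in\Pi_q^d(M)$ is recovered by the two standard decoders.

\emph{Basis Pursuit} (BP) minimizes $\|z\|_1$ subject to $\mathcal F_Xz=y$. \emph{Orthogonal Matching Pursuit} (OMP) starts from $\Lambda^0=\emptyset$ and $c^0=0$. While the residual $r^\ell=y-\mathcal F_Xc^\ell$ is nonzero, it forms $\Lambda^{\ell+1}$ by adding an index that maximizes $|(\mathcal F_X^*r^\ell)_k|$, and takes for $c^{\ell+1}$ the least squares fit supported on $\Lambda^{\ell+1}$.

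With high probability, $O(M\log^2M\log D)$ random points suffice for BP \cite{HR}, and $O(M^2\log D)$ suffice for OMP with $M$ iterations \cite{KR}. BP needs at least a constant times $M\log(D/M)$ points when $M\ge2$ and $D/M$ is large \cite{FPRU}. Using Weil's bound, Xu obtained the following deterministic result.

\begin{thm}\cite{Xu}\label{th:xu}
Let $N\ge N_0:=\max\{2q+1,(d-1)^2(2M-1)^2+1\}$ be prime and let $x_j=(j,j^2,\dots,j^d)/N \bmod 1$. Then OMP and BP recover every $f\in\Pi_q^d(M)$ from $x_1,\dots,x_N$.
\end{thm}

We improve this theorem in two ways (Theorem \ref{th:main}). First, for all $q,d,M$ we construct a sampling set with
$$
N\le Md\,\exp\big(C(\log\log 16Mqd)^2\big),
$$
where $C$ is absolute. For $d\ge2$ this is at most $N_0^{1/2+o(1)}$. For $d=1$, where Theorem \ref{th:xu} needs $D$ points, it is $M\exp(O((\log\log D)^2))$. Second, for fixed $q$, the case emphasized in \cite{Xu}, we construct a set with
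$$
N\le M(\log 4M)^{C_q}\log D .
$$
This has the same form as the bound for random points.

Some limitations should be stated. Our sets are given by a deterministic polynomial time algorithm and not by a short formula. The constants are large and we do not compute them. OMP may select some wrong indices, which receive coefficient zero in the end, so it uses more than $M$ iterations. There is therefore no conflict with the negative result for $M$ iterations in \cite{Ra}. We do not prove the restricted isometry property.

Section 2 constructs the sampling sets from a theorem on rearranging the digits of a string, and compares the result with earlier work. Section 3 proves that theorem.

\section{Deterministic sampling}

\subsection{A condition for OMP and BP}

For $T\subset\Gamma$, let $v_T$ be the restriction of $v$ to $T$. Let $\sigma_M(c)$ be the $\ell_1$ distance from $c$ to the $M$-sparse vectors. Rescaling $\mathcal F_X$ does not affect either decoder, so we consider matrices with unit columns.

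\begin{lem}\label{le:rec}
Let $\Phi$ have unit columns, let $K\ge1$, and let $A\ge129K^2$. Suppose that
\begin{equation}\label{eq:nsp}
\|v_T\|_1\le A^{-1}\|v\|_1+K\sqrt{|T|}\,\|\Phi v\|_2
\quad\text{for all $v$ and all $|T|\le AM$.}
\end{equation}
\begin{enumerate}
\item[(a)] If $\|y-\Phi c\|_2\le\eta$, then every minimizer $c^\#$ of $\|z\|_1$ subject to $\|y-\Phi z\|_2\le\eta$ satisfies $\|c^\#-c\|_1\le4\sigma_M(c)+8K\sqrt M\eta$.
\item[(b)] OMP recovers every $M$-sparse $c$ from $\Phi c$ within $128K^2M$ iterations.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $v=c^\#-c$ and let $T$ index the $M$ largest entries of $c$. Minimality gives $\|v\|_1\le2\|v_T\|_1+2\sigma_M(c)$. Now use \eqref{eq:nsp} and $\|\Phi v\|_2\le2\eta$.

(b) Let $T$ be the support of $c$. If $v$ is $AM$-sparse, then \eqref{eq:nsp} gives first $\|v\|_1\le2K\sqrt{AM}\|\Phi v\|_2$ and then
\begin{equation}\label{eq:comp}
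\|v_T\|_1\le2K\sqrt M\,\|\Phi v\|_2 .
\end{equation}
Put $\ell^*=\lfloor128K^2M\rfloor$. If $r^\ell=0$ for some $\ell\le\ell^*$, the first bound gives $c^\ell=c$. Suppose that this does not happen, and put $W=T\cup\Lambda^{\ell^*}$, so that $|W|\le AM$. For $U\subset T$ define
$$
\gamma(U)=\max_{0\ne v\in\C^W}\frac{\|v_U\|_1^2}{\|\Phi v\|_2^2}
=\max_{s\in\C^U,\ \|s\|_\infty\le1}s^*(\Phi_W^*\Phi_W)^{-1}s .
$$
By the parallelogram law, $\gamma(U)+\gamma(U')\le\gamma(U\cup U')$ for disjoint $U,U'$. By \eqref{eq:comp}, $\gamma(T)\le4K^2M$.

Let $m_\ell=\|c_{T\setminus\Lambda^\ell}\|_1$. Then $0<\|r^\ell\|_2\le m_\ell$ and
$$
\|r^\ell\|_2^2=\langle r^\ell,\Phi c_{T\setminus\Lambda^\ell}\rangle\le m_\ell\|\Phi^*r^\ell\|_\infty .
$$
An iteration lowers $\|r^\ell\|_2^2$ by at least $\|\Phi^*r^\ell\|_\infty^2$. Hence, as in \cite{DT},
$\|r^{\ell+1}\|_2^{-2}\ge\|r^\ell\|_2^{-2}+m_\ell^{-2}$ for $\ell<\ell^*$.
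For $i\in\Z$ let $I_i=\{0\le\ell\le\ell^*:2^{-i-1}<m_\ell\le2^{-i}\}$. If this interval is nonempty and ends at $b$, we obtain $\|r^b\|_2^2\le4^{-i}/|I_i|$.

Order $T$ by time of selection, with the unselected indices last. Let $t(k)$ be the sum of $|c_{k'}|$ over $k$ and all later indices, and let $T_i=\{k:2^{-i-1}<t(k)\le2^{-i}\}$. The set $T\setminus\Lambda^b$ is a final segment of mass $m_b$, and its elements outside $T_i\cup T_{i+1}$ have mass at most $2^{-i-2}$. So $c-c^b$ has mass at least $2^{-i-2}$ on $T_i\cup T_{i+1}$. It follows that $|I_i|\le16\gamma(T_i\cup T_{i+1})$. Summing separately over even and odd $i$ gives $\ell^*+1\le32\gamma(T)\le128K^2M$, a contradiction.
\end{proof}

\subsection{Digits and sampling designs}

Let $G$ be the set of strings of $n\ge2$ digits in a prime base $p$. We use two models.
\begin{itemize}
\item In the \emph{linear model}, $G$ is the group $\F_p^n$.
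\item In the \emph{integer model}, $p=2$ and $G=\{0,\dots,2^n-1\}\subset\Z$, with the least significant digit first.
\end{itemize}
Implied constants may depend on $p$. The next theorem is proved in Section 3.

\begin{thm}\label{th:sort}
Let $R=n^{C_p}$ in the linear model and $R=\exp(C\log^2n)$ in the integer model, with sufficiently large constants. For $0\le m\le n$ one can list, in time polynomial in $R$, at most $R$ bijections $g$ of $G$ with the following property. Whenever $S\subset G$ and $|S|\ge p^m$, one of the sets $g(S)$ has at least $p^m/R$ different prefixes of length $m$.

In the linear model each $g$ is linear. In the integer model $g(k)$ is computed from $k$ by integer linear combinations and $r=O(\log^2n)$ operations $t\mapsto\lfloor t/2^s\rfloor$.
\end{thm}

We put $r=0$ in the linear model, and we take the constants so large that $R\ge\max\{n,p\,4^r\}$.

A \emph{design} is a finitely supported probability measure $\omega$ on the characters of an abelian group. Its \emph{nodes} are the characters in its support. We write
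$$
\widehat\omega(k)=\int\chi(k)\,d\omega(\chi),\qquad
\|v\|_\omega^2=\int\Big|\sum_kv_k\chi(k)\Big|^2d\omega(\chi).
$$

\begin{lem}\label{le:ker}
Let $g$ be as in Theorem \ref{th:sort}, and let $h(k)$ be the prefix of length $m$ of $g(k)$. There is a design $\omega$ with at most $2^rp^m$ nodes and $\widehat\omega\ge0$ that has the following property. For every probability measure $\mu$ on $G$ there is a measure $\nu$ on the prefixes, of mass at most $4^r$, with
$$
\sum_k\mu(k)\,\widehat\omega(k-z)\le\nu(h(z))\qquad(z\in G).
$$
\end{lem}

\begin{proof}
If $h$ is a homomorphism, compose it with a uniformly chosen character of its target. Then $\widehat\omega$ is the indicator of $\ker h$, and we take for $\nu$ the image of $\mu$. This settles the linear model.

For the integer model we prove the statement for all maps $h:\Z^s\to\Z/2^m\Z$ computed with $r$ floors, by induction on $r$. Write $h(k)=h'(k,\lfloor t(k)\rfloor)$, where $t$ is a rational linear form and $h'$ uses $r-1$ floors. Let $\omega'$ be the design for $h'$, and let $\phi(t)=(\sin\pi t)^2/(\pi t)^2$. Define
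$$
\widehat\omega(k)=\sum_{u\in\Z}\widehat{\omega'}(k,u)\,\phi(u-t(k))\ge0 .
$$
For $0\le\theta<1$, Poisson summation gives
$$
\sum_ue(u\theta)\phi(u-t)=(1-\theta)\,e(\theta t)+\theta\, e((\theta-1)t).
$$
Thus $\omega$ is a design with at most twice as many nodes as $\omega'$.

Let $\phi^*(t)=\max_{[t,t+1]}\phi$ and $\mu'(k,u)=\mu(k)\phi^*(u-t(k))$. The mass of $\mu'$ is at most $3+2\sum_{j\ge1}(\pi j)^{-2}<4$. Shifting $u$ by $\lfloor t(z)\rfloor$ gives
$$
\sum_k\mu(k)\widehat\omega(k-z)\le\sum_{k,u}\mu'(k,u)\,\widehat{\omega'}\big(k-z,\,u-\lfloor t(z)\rfloor\big).
$$
Apply the induction hypothesis to $\mu'$ after normalizing it.
\end{proof}

Theorem \ref{th:sort} provides only one good map for each set. The next lemma shows that this is enough.

\begin{lem}\label{le:des}
Let $L\ge1$, $0<\eps<1$ and $J=1+\lfloor\log_2L\rfloor$. There is a design $\omega$ with $L(RJ/\eps)^{O(1)}$ nodes such that
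$$
\|v_T\|_1\le\eps\|v\|_1+7\sqrt{RJ|T|}\,\|v\|_\omega
\qquad(v\in\C^G,\ |T|\le L).
$$
\end{lem}

\begin{proof}
Put $\eta=\eps/(4J)$ and $t=\lceil nR^2/\eta\rceil$. We first choose a design $\omega_0$ with $t^{O(1)}$ nodes such that $0\le\widehat{\omega_0}(k-z)\le n/t\le\eta/R^2$ for distinct $k,z\in G$. In the integer model, take a random character modulo a random one of the first $t$ primes. In the linear model, regard $k$ as a polynomial of degree less than $n$, evaluate it at a random point of the smallest extension of $\F_p$ with at least $t$ elements, and apply a random additive character.

Let $j\le L$ be a power of two with $j\le|G|$, and choose $m$ with $p^m\le j<p^{m+1}$. Let $\Omega_j$ be the list of at most $R$ designs given by Theorem \ref{th:sort} and Lemma \ref{le:ker}. We take for $\omega$ the average of all the convolutions $\omega'*\omega_0$ with $\omega'\in\Omega_j$, over all such $j$.

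Let $\|v\|_1=1$ and $\mu=|v|$. Call $z$ \emph{exceptional} if $\nu(h(z))>4^rR/p^m$ for every map $h$ at scale $j$, where $\nu$ is the measure belonging to $h$. Each $h$ takes fewer than $p^m/R$ values on the exceptional points. By Theorem \ref{th:sort}, there are fewer than $j$ of them.

Let $v_1^*\ge v_2^*\ge\cdots$ be the moduli of the entries of $v$, followed by zeros. Put $a=v^*_{2j-1}$ and suppose that $a>2\eta/j$. At least $j$ of the $2j-1$ largest entries lie at points $z$ that are not exceptional. To each of these assign an $\omega'\in\Omega_j$ such that $\kappa=\widehat{\omega'}\,\widehat{\omega_0}$ satisfies
$$
\sum_{k\ne z}|v_k|\,\kappa(k-z)\le\frac{R^2}{j}\cdot\frac{\eta}{R^2}<\frac a2 .
$$
Then $|\sum_kv_k\kappa(k-z)|\ge a/2$. The same bound shows that the Gram matrix $(\kappa(z'-z))$ of the points assigned to one $\omega'$ has off-diagonal row sums at most $1/2$, and so has norm at most $3/2$. Bessel's inequality in each space $L^2(\omega'*\omega_0)$ now gives $ja^2\le6e_j$, where $e_j=\sum_{\omega'\in\Omega_j}\|v\|^2_{\omega'*\omega_0}$.

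In all cases, therefore, $v^*_{2j-1}\le2\eta/j+\sqrt{6e_j/j}$. The ranges $[2j-1,4j-2]$ cover the positive integers, so
$$
\|v_T\|_1\le\sum_{j\le|T|}\big(4\eta+2\sqrt{6je_j}\big)\le\eps+7\Big(|T|\sum_je_j\Big)^{1/2}.
$$
Finally, $\sum_je_j\le RJ\|v\|_\omega^2$.
\end{proof}

\subsection{Reducing the dimension}

Applied directly to $\Gamma$, Lemma \ref{le:des} would cost at least a large power of $d$. We therefore first shorten the frequencies, using a number of maps that is linear in $d$.

Call a list of maps \emph{$(s,\eps)$-lossless} if $\E_h|h(S)|\ge(1-\eps)|S|$ for all $|S|\le s$, where $h$ is uniform in the list. For any ordering of $S$, the number of elements that collide with an earlier one is $|S|-|h(S)|$. We shall use partial summation in the following form: if $w_1\ge w_2\ge\dots\ge0$, then
\begin{equation}\label{eq:abel}
\sum_{i\le t}\pi_i\le\theta t\ \text{ for all }t\quad\Longrightarrow\quad\sum_i\pi_iw_i\le\theta\sum_iw_i .
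\end{equation}

\begin{thm}\cite[Theorem 3.3]{GUV}\label{th:guv}
Let $Q$ be a power of $p$ and let $P\in\F_Q[Y]$ be irreducible of degree $b$. On the polynomials of degree less than $b$, the maps
$$
\varphi_y(f)=\big((f^{p^i}\bmod P)(y)\big)_{0\le i<m},\qquad y\in\F_Q,
$$
are $(p^m,(b-1)(p-1)m/Q)$-lossless.
\end{thm}

These maps are $\F_p$-linear (see \cite{CI}), and $P$ can be found deterministically in time polynomial in $p$, $b$ and $\log Q$ \cite{Sh}.

\begin{lem}\label{le:dim}
Let $L\ge2$ and $0<\eps<1/2$. One can construct a $(2L,\eps)$-lossless list of $O(d\eps^{-1}\log^3(L/\eps))$ linear maps $\F_p^d\to\F_p^{d'}$, where $d'=O(\log^3(L/\eps))$. The same holds for maps $\Z^d\to\Z^{d'}$ given by matrices with entries $0$ and $1$.
\end{lem}

\begin{proof}
We use two standard facts. There are explicit linear codes over $\F_p$ of every dimension $a$, with length $O(a)$ and relative distance at least a constant $\tau>0$ \cite{Ju}. After padding we may assume that the length is a square. On every square number of vertices there is an explicit expander given by eight permutations \cite{GG}, and a random walk with $\Delta$ vertices avoids a given set of density $\tau$ with probability $e^{-\Omega(\Delta)}$ \cite[Theorem 4.17]{Va}.

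Choose $\Delta=O(\log(L/\eps))$ so that this probability is at most $\eps/(8L)$. Let $Q$ be the least power of $p$ with $Q\ge8^\Delta$, and put
$$
m=\lceil\log_p2L\rceil,\qquad b=\lceil\eps Q/(2\Delta pm)\rceil .
$$
If $d\le b$, use Theorem \ref{th:guv} with degree $d$ and the smallest field of characteristic $p$ having at least $dpm/\eps$ elements.

Let $d>b$. Cut $k\in\F_p^d$ into $\lceil d/b\rceil$ polynomials of degree less than $b$, and encode them coefficientwise. This gives polynomials $k_u$ indexed by the vertices of the expander. Fix a map from $\F_Q$ to the $8^\Delta$ sequences of directions, with fibres of size at most $2Q/8^\Delta$. A vertex $u_0$ and an element $y\in\F_Q$ then determine a walk $u_1,\dots,u_\Delta$, and we set
$$
h_{u_0,y}(k)=\big(\varphi_y(k_{u_1}),\dots,\varphi_y(k_{u_\Delta})\big).
$$
Because the same $y$ steers the walk and selects $\varphi_y$, there are only $O(Qd/b)=O(d\eps^{-1}\log^2(L/\eps))$ maps. Their output length is $\Delta m\log_pQ$. Each $u_i$ is uniform and independent of $y$, since the steps are permutations.

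Let $|S|\le2L$. For each $u$, order the polynomials $k_u$, $k\in S$, by decreasing multiplicity. Mark $k\in S$ in either of two cases. The first is that another $k'\in S$ has $k'_{u_i}=k_{u_i}$ for all $i$. This has probability at most $2L\cdot2\cdot\eps/(8L)=\eps/2$. The second is that some $k_{u_i}$ collides under $\varphi_y$ with an earlier polynomial at $u_i$. By Theorem \ref{th:guv} and \eqref{eq:abel}, each $i$ marks at most $\eps|S|/(2\Delta)$ points in this way on average. Unmarked points have distinct images, so the list is $(2L,\eps)$-lossless.

For $\Z^d$, take this list for $p=2$ and $\eps'=\eps/(2\log_22L)$, and read its matrices over $\Z$. For each $a\ge0$, a class of $S$ modulo $2^a$ splits into classes modulo $2^{a+1}$, labelled by their next binary digits in $\F_2^d$. Order these subclasses by size, $w_1\ge w_2\ge\cdots$. Mark a subclass if its label collides modulo $2$ with an earlier label. The first subclass is never marked, so \eqref{eq:abel} bounds the expected number of marked points by $2\eps'\sum_{i\ge2}w_i$. A point lies in a subclass other than the first for at most $\log_2|S|$ values of $a$. Hence at most $\eps|S|$ points are marked on average. If $k\ne k'$ are unmarked and first differ modulo $2^{a+1}$, then $h(k-k')/2^a$ is nonzero modulo $2$.
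\end{proof}

The next lemma is a form of an argument in \cite{BGIKS}. Write $(h_*v)_z=\sum_{h(k)=z}v_k$.

\begin{lem}\label{le:tr}
Let the list of maps be $(2L,\eps)$-lossless, and let $T$ index the $s\le L$ largest entries of $v$. Then
$\|v_T\|_1\le\E_h\|(h_*v)_{h(T)}\|_1+6\eps\|v\|_1$.
\end{lem}

\begin{proof}
Order the entries by decreasing modulus, and mark those that collide with an earlier element of $T$. Then $\|(h_*v)_{h(T)}\|_1$ is at least $\|v_T\|_1$ minus twice the marked mass. On average, at most $\eps t$ of the first $t\le s$ entries are marked, and at most $2\eps s$ of any $s$ entries outside $T$ are marked. So \eqref{eq:abel} applies with $\theta=3\eps$.
\end{proof}

\subsection{The sampling set}

\begin{thm}\label{th:main}
Let $q,d,M\ge1$, and let $\mathcal R$ be either of the numbers
$$
\text{\rm(i)}\ \ \exp\big(C(\log\log16Mqd)^2\big),\qquad\qquad
\text{\rm(ii)}\ \ (\log4M)^{C_q},
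$$
where $C$ is a suitable absolute constant and $C_q$ depends only on $q$. A deterministic algorithm, running in time polynomial in $Md\mathcal R$, produces a set $X\subset[0,1]^d$ with
$$
|X|\le Md\,\mathcal R
$$
from which BP and OMP recover every $f\in\Pi_q^d(M)$ exactly. OMP stops within $M\mathcal R$ iterations. For arbitrary coefficients $c$, the output of BP satisfies $\|c^\#-c\|_1\le4\sigma_M(c)$.
\end{thm}

\begin{proof}
Let $A$ be a large integer to be chosen. Put $L=AM$ and $\eps=1/(14A)$.

For (ii), let $p$ be the least prime above $2q$, so that $\Gamma$ embeds in $\F_p^d$. Lemma \ref{le:dim} gives a $(2L,\eps)$-lossless list of maps $h:\Gamma\to G$ in the linear model, with $n=O(\log^3AM)$.

For (i), take the integer matrices of Lemma \ref{le:dim}. They map $\Gamma$ into $[-qd,qd]^{d'}$. Follow each of them by the injection $z\mapsto\sum_i(z_i+qd)(2qd+1)^{i-1}$. This gives a $(2L,\eps)$-lossless list of maps $h:\Gamma\to G$ in the integer model, with $n=O(\log^4AMqd)$.

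In both cases, a character $\chi$ composed with $h$ equals $e(k\cdot x)$ for some $x\in[0,1)^d$, up to a factor of modulus one that does not depend on $k$. Let $\omega^*$ be the law of $x$ when $h$ is uniform and $\chi$ is drawn from the design $\omega$ of Lemma \ref{le:des}. Then $\|v\|_{\omega^*}^2=\E_h\|h_*v\|_\omega^2$. Since $\|h_*v\|_1\le\|v\|_1$, Lemmas \ref{le:des} and \ref{le:tr} give
$$
\|v_T\|_1\le7\eps\|v\|_1+7\sqrt{RJ|T|}\,\|v\|_{\omega^*}\qquad(|T|\le L).
$$

If $\omega^*$ has $N'$ nodes, take $\lceil N'\omega^*(x)\rceil$ copies of each node $x$. This gives $N\le2N'$ points, and $\Phi=\mathcal F_X/\sqrt N$ satisfies $\|v\|_{\omega^*}\le\sqrt2\|\Phi v\|_2$. Put $K=10\sqrt{RJ}$. Separate the copies by rational shifts so small that the entries of $\mathcal F_X$ change by at most $7\eps/(K\sqrt L)$. Then \eqref{eq:nsp} holds.

It remains to arrange $A\ge129K^2=12900RJ$. In case (ii), $RJ\le(\log AM)^{O_q(1)}$, so $A=\lceil(\log4M)^{C'}\rceil$ works for a large $C'=C'(q)$. In case (i), $RJ\le\exp(O((\log\log AMqd)^2))$, so $A=\lceil\exp(C'(\log\log16Mqd)^2)\rceil$ works for a large absolute $C'$. Now $R,J\le A$, and Lemmas \ref{le:des} and \ref{le:dim} give $N\le MdA^{O(1)}$. All nodes and weights are rational and are computed in time polynomial in $MdA$. Lemma \ref{le:rec} completes the proof.
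\end{proof}

\subsection{Related work}

Most deterministic Fourier sampling sets rest on small coherence and need at least about $M^2$ points. This includes Theorem \ref{th:xu} and the sets of Iwen \cite{Iw}. Li and Nakos \cite{LN} obtain $O(M^2\log D)$ points in time polynomial in $D$. Small-bias sets \cite{Ta,JM} give $M^{2+o(1)}\log D$ points in time polynomial in $M$ and $\log D$.

The closest earlier result is that of Cheraghchi and Indyk \cite{CI} for the Walsh--Hadamard transform. They sample on subspaces obtained from Theorem \ref{th:guv} and use $O(M^{1+\alpha}(\log D\log M)^{2+2/\alpha})$ points for any fixed $\alpha>0$. Their argument carries over to fixed $q$, and the idea of sampling through linear condensers is theirs. Bound (ii) replaces $M^\alpha$ by a power of $\log M$ and lowers the exponent of $\log D$ to one. Bound (i) covers large $q$, including the univariate case, to which their method does not extend (see the discussion in \cite{LN}).

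For matrices without Fourier structure, the constructions in \cite{In,BGIKS} use $M\exp((\log\log D)^{O(1)})$ rows. Explicit restricted isometries beyond the quadratic bound are given in \cite{BDFKK,KM}. The best of these has $N=M^{3/2+o(1)}$ rows and $N^{1+o(1)}$ columns.

Several of our tools are adapted from elsewhere. Combining hashing with an incoherent inner system, scale by scale, goes back to \cite{In,GLR}. Walks on the coordinates of a code appear in \cite{NN}. That OMP benefits from extra iterations was shown in \cite{Zh} under the restricted isometry property. Theorem \ref{th:sort} gives a somewhere condenser in the sense of \cite{BKSSW}, and Li and Zhong \cite{LZ} built linear somewhere condensers from dimension expanders. Our proof combines polarization \cite{Ar}, the use of monotone maps in \cite{DS}, and a schedule modelled on the sorting network of Ajtai, Koml\'os and Szemer\'edi \cite{AKS}.

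\section{Rearranging digits}

We now prove Theorem \ref{th:sort} in both models at once. Entropy $H$, mutual information $I$ and divergence $\KL$ are taken to base $p$.

Let $Z$ be a random string and $B$ an interval of positions. The \emph{load} and the \emph{vacancy} of $B$ are the random variables
$$
\lambda(B)=-\log_p\Pr(Z_B=z_B\mid Z_{<B}=z_{<B})\big|_{z=Z},\qquad
\bar\lambda(B)=|B|-\lambda(B).
$$
For a bijection $g$, we write $\lambda_g$ and $\bar\lambda_g$ for the same quantities computed for $g(Z)$. They are again functions of $Z$. The symbol $\E_g$ denotes an average over $g$ alone.

Loads and vacancies are additive over adjacent intervals. A bijection of the digits in $B$ does not change the load of any interval that contains $B$ or is disjoint from it.

Call a variable $\xi\ge0$ \emph{negligible} if $\E e^{\xi/C}\le2$ for a constant $C$ depending only on $p$. Bounded sums and arbitrary averages of negligible variables are negligible. The letter $\xi$ denotes such a variable and may change from line to line. We have $\lambda(B)\ge0$ and $\Pr(\bar\lambda(B)<-t)\le p^{-t}$, so $\bar\lambda(B)\ge-\xi$.

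\subsection{Halving}

\begin{lem}\label{le:two}
There is $c>0$ such that every random pair $(a,b)\in\F_p^2$ satisfies
$$
2H(a+b)-H(a,b)+2I(a;b)\ge c\min\{H(a,b),\,2-H(a,b)\}.
$$
\end{lem}

\begin{proof}
The left side equals
$$
2\big(H(a)+H(b)+H(a+b)\big)-3H(a,b)=I(a;b)+I(a+b;a)+I(a+b;b).
$$
Suppose that it vanishes and that $b$ is not constant. Then the law of $a$ is invariant under a nonzero translation, so it is uniform. The same holds with $a$ and $b$ exchanged. Hence the only zeros are the point masses and the uniform law. By compactness, it suffices to check the inequality near these.

Let the law have density $1+f$ with $f\to0$. Then $2-H(a,b)\sim\|f\|_2^2/(2\ln p)$. The deficits $1-H(a)$, $1-H(b)$ and $1-H(a+b)$ are given in the same way by the projections of $f$ on three orthogonal subspaces. So the left side is at least $(1-o(1))(2-H(a,b))$.

Near a point mass, which we may translate to the origin, let $\theta=\Pr((a,b)\ne(0,0))$. Then $H(a,b)=\theta\log_p(1/\theta)+O(\theta)$. Off the origin at least two of $a,b,a+b$ are nonzero, so their entropies add up to at least $2\theta\log_p(1/\theta)$. The left side is thus at least $(1-o(1))H(a,b)$.
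\end{proof}

\begin{thm}\cite{BY}\label{th:by}
There are absolute constants $c_0>0$ and $d_0$ such that, for all large $b$, there are explicit strictly increasing partial maps $\psi_1,\dots,\psi_{d_0}$ of $[b]=\{1,\dots,b\}$ with $|\bigcup_i\psi_i(P)|\ge(1+c_0)|P|$ whenever $|P|\le b/2$.
\end{thm}

Define a random increasing partial map $\psi$ of $[b]$ as follows. With probability $1/2$ it is the identity. Otherwise it is a uniformly chosen $\psi_i$ in the linear model, and a uniformly chosen shift $i\mapsto i+s$ with $|s|<b$ in the integer model. For the finitely many $b$ not covered by Theorem \ref{th:by}, we take every $\psi_i$ to be the identity. For large $b$ and all $P,Q\subset[b]$, with $\sigma=|P|+|Q|$, we have
\begin{equation}\label{eq:exp}
\E_\psi\#\{i\in\operatorname{dom}\psi:1_P(i)\ne1_Q(\psi(i))\}\ge c\min\{\sigma,2b-\sigma\}.
\end{equation}
For shifts, this holds because at least $\sigma(2b-\sigma)/2$ pairs $(i,i')$ have $1_P(i)\ne1_Q(i')$. In the linear model, pass to complements if necessary so that $|P|\le b/2$. Use the identity if $|P\triangle Q|\ge c_0|P|/2$, and Theorem \ref{th:by} otherwise.

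For a string $V$ of length $b$, let $V^\psi$ have the digit $V_{\psi(i)}$ at each $i\in\operatorname{dom}\psi$, and zeros elsewhere. Strings are added digitwise in the linear model, and modulo $2^b$ in the integer model. A \emph{halving} sends a pair $(U,V)$ of such strings to
$$
(U,V),\qquad(V,U),\qquad(U+V^\psi,\,V),\qquad(V+U^{\psi^{-1}},\,U)
$$
with probabilities $3/8,3/8,1/8,1/8$. It acts on an interval $B$ with $b=\lfloor|B|/2\rfloor$, leaving the last digit alone if $|B|$ is odd. Every outcome is a bijection. It is linear in the linear model, and it is computed with $O(1)$ floors in the integer model.

\begin{lem}\label{le:half}
There is $0<c\le1/4$ with the following property. Let $B'$ and $B''$ consist of the first and the last $\lfloor|B|/2\rfloor$ positions of $B$. For a random halving $g$ of $B$,
\begin{align*}
\E_g\lambda_g(B')&\ge\tfrac12\lambda(B)+c\min\{\lambda(B),\bar\lambda(B)\}-\xi,\\
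\E_g\bar\lambda_g(B'')&\ge\tfrac12\bar\lambda(B)+c\min\{\lambda(B),\bar\lambda(B)\}-\xi .
\end{align*}
\end{lem}

\begin{proof}
The second inequality follows from the first by additivity. We condition on the digits before $B$. A bounded number of digits has negligible load, so we may assume that $Z=(U,V)$ has length $2b$ with $b$ large. Write $\lambda$ for its load. We first prove the inequality in expectation.

Fix $\psi$, and put $Y=U+V^\psi$ and $Y'=V+U^{\psi^{-1}}$. Since $\psi$ is increasing, we can reveal the digits of $U$ and of $V$ in increasing order so that $U_i$ and $V_{\psi(i)}$ appear together. Let $\nu_i$ be their joint law given the past. Let $\alpha_i$ be the law of $U_i$ given $U_{<i}$, and $\beta_i$ that of $V_i$ given $V_{<i}$. The chain rule for divergence gives
$$
\E\sum_{i\in\operatorname{dom}\psi}\KL(\nu_i\,\|\,\alpha_i\otimes\beta_{\psi(i)})\le I(U;V).
$$
Each divergence is at least the mutual information of $\nu_i$.

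When $U_i$ is revealed, the past determines $Y_{<i}$ and any carry into position $i$. The same holds for $V$ and $Y'$. Bound $H(Y)$ and $H(Y')$ below by conditioning each digit on the past. The unmatched digits cancel against their terms in $H(Z)$, and Lemma \ref{le:two} gives
$$
H(Y)+H(Y')-H(Z)\ge c\,\E\sum_i\min\{H(\nu_i),2-H(\nu_i)\}-2I(U;V).
$$
Put $\eps_i=\min\{H(\nu_i),2-H(\nu_i)\}+\KL(\nu_i\|\alpha_i\otimes\beta_{\psi(i)})$ and
$$
\Delta=2\,\E\,\E_g\lambda_g(B')-H(Z)=\tfrac34I(U;V)+\tfrac14\E_\psi\big[H(Y)+H(Y')-H(Z)\big].
$$
The two inequalities above show that $\E_\psi\E\sum_i\eps_i=O(\Delta)$.

Consider the random sets $P=\{i:H(\alpha_i)\ge1/2\}$ and $Q=\{i:H(\beta_i)\ge1/2\}$, which do not depend on $\psi$. If $\eps_i$ is below a small constant, then by Pinsker's inequality $\nu_i$, $\alpha_i$ and $\beta_{\psi(i)}$ are all nearly uniform or all nearly point masses. Therefore, in every case,
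\begin{equation}\label{eq:round}
|1_P(i)-1_Q(\psi(i))|+|H(\nu_i)-1_P(i)-1_Q(\psi(i))|=O(\eps_i).
\end{equation}
By \eqref{eq:exp}, $\sigma=|P|+|Q|$ satisfies $\E\min\{\sigma,2b-\sigma\}=O(\Delta)$.

Now let $\psi$ be the identity, which has probability at least $1/2$. By \eqref{eq:round}, $\E|\sum_iH(\nu_i)-\sigma|=O(\Delta)$. The difference $\lambda-\sum_iH(\nu_i)$ is the sum of the martingale differences $-\log_p\nu_i(U_i,V_i)-H(\nu_i)$. Those with $H(\nu_i)<1$ have conditional mean modulus at most $2H(\nu_i)\le2\eps_i$. The others have conditional variance $O(2-H(\nu_i))=O(\eps_i)$, by Pinsker's inequality and the bound $t\log^2t=O((t-1)^2)$. Hence $\E|\lambda-\sigma|=O(\Delta+\sqrt\Delta)$, and so $\E\min\{\lambda,2b-\lambda\}=O(\Delta+1)$. For small $c$, this says that
$$
\zeta=\tfrac12\lambda+c\min\{\lambda,2b-\lambda\}-\E_g\lambda_g(B')
$$
satisfies $\E\zeta\le C$ for every law of $Z$.

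Apply this to $Z$ conditioned on the event $\mathcal E=\{\zeta>t\}$, of probability $\rho>0$. For any function $h$, conditioning changes $-\log_p\Pr(h(Z)=h(z))$ by
$$
\log_p\frac1{\Pr(\mathcal E\mid h(Z)=h(z))}-\log_p\frac1\rho .
$$
By Jensen's inequality, the mean modulus of this change given $\mathcal E$ is at most $2\log_p(1/\rho)$. Thus $t\le\E(\zeta\mid\mathcal E)=O(1+\log(1/\rho))$. So the positive part of $\zeta$ is negligible.
\end{proof}

\subsection{Sweeps}

Put $\delta=1/100$, and write $t_+=\max\{t,0\}$.

\begin{lem}\label{le:col}
There is $0<\beta<1$ with the following property. Let $y\ge1$ be an integer and let $|B|\le100y$. Let $B^*$ be $B$ without its first $y$ positions. There is a composition $g$ of $O(1)$ independent halvings of fixed subintervals of $B$ such that
$$
\E_g\lambda_g(B^*)\le\delta\lambda(B)+O\big((\lambda(B)-\beta y)_+\big)+\xi .
$$
The same statement holds with ``last'' in place of ``first'' and $\bar\lambda$ in place of $\lambda$.
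\end{lem}

\begin{proof}
Choose $k$ so large that $t=\lfloor2^k/200\rfloor$ satisfies $(1-(\frac12+c)^k)^t\le\delta$. Put $\beta=2^{-k-3}$. The claim is trivial if $|B|\le y$ or $y<2^{k+2}$.

Otherwise halve $B$, then its first half, and so on, $k$ times in all. Set aside the resulting initial block and repeat on the rest of $B$, until $t$ blocks have been set aside. Their total length is at most $y/2$. Every interval $B_1$ that is halved has length at least $2\beta y$, and $\lambda(B_1)\le\lambda(B)+\xi$. Hence
$$
\min\{\lambda(B_1),\bar\lambda(B_1)\}\ge\lambda(B_1)-2(\lambda(B)-\beta y)_+-\xi .
$$
By Lemma \ref{le:half}, up to errors of the stated form, each block takes on average at least the fraction $(\frac12+c)^k$ of the remaining load. The final remainder contains $B^*$, and the claim follows. We have used only additivity, the lower bound $-\xi$, and Lemma \ref{le:half}. So the mirror image of the argument applies to $\bar\lambda$.
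\end{proof}

Fix $m$. For an integer radius $x\ge0$ put
$$
u(x)=\bar\lambda\big([1,m-x]\big)_++\lambda\big((m+x,n]\big).
$$
All intervals are intersected with $[1,n]$, so $u(x)=0$ for $x\ge n$. Our aim is to make $u(x)$ small for some $x$ much smaller than $n$.

Let $x_0<x_0'\le x_1<x_1'\le\cdots$ be radii such that $y_j=x_j'-x_j\ge(x_{j+1}-x_j)/100$. A \emph{sweep} applies Lemma \ref{le:col} with $y=y_j$ to each interval $(m+x_j,m+x_{j+1}]$, and its mirror image to each interval $(m-x_{j+1},m-x_j]$. By additivity,
\begin{equation}\label{eq:sweep}
\E_g\,u_g(x_j')\le(1-\delta)\,u(x_{j+1})+\delta\,u(x_j)+\xi
\qquad\text{whenever }u(x_j)\le\beta y_j .
\end{equation}

No independence between different intervals is needed for this. We therefore drive simultaneous halvings of disjoint intervals by one common uniform variable in $[0,1]$, and call them a \emph{layer}. A layer has $O(1)$ outcomes in the linear model and $O(n)$ outcomes in the integer model. A sweep consists of $O(1)$ layers.

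A \emph{schedule} is a sequence of $O(\log n)$ layers, each with $O(\log n)$ halvings, that depends only on $n$ and $m$. It has $\exp(O(\log^\kappa n))$ outcomes, where $\kappa=1$ in the linear model and $\kappa=2$ in the integer model. In the next two lemmas $n$ exceeds a large constant.

\begin{lem}\label{le:one}
There are a schedule and a radius $x\le n^{3/4}$ with the following property. If $Z$ is uniform on a set $S$ of $p^m$ strings, then for at least half of the points of $S$ some outcome gives $u(x)\le x$.
\end{lem}

\begin{proof}
For any schedule, consider the negligible variables that occur in Lemma \ref{le:half}, in \eqref{eq:sweep}, and in the bounds $\bar\lambda\ge-\xi$, after all partial outcomes. There are $\exp(O(\log^2n))$ of them. So at half of the points or more, all of them are at most $E=O(\log^2n)$. Fix such a point. We choose outcomes for this point.

We first describe a \emph{central step}. Let $\eta=\beta/64$, and let $|B|\ge n^{3/4}$. Suppose that a final segment of $B$ has load at least $\eta|B|$. Then its length is at least $\eta|B|/2$, and its load per digit $\rho$ is at least $\eta$. The best outcome of a halving gives its first half a load per digit of at least $\rho+2c\min\{\rho,1-\rho\}-o(1)$. So a fixed number of halvings produces an initial block of the segment, of length $\Omega(|B|)$, with load per digit at least $1-\eta$. Starting from $B$, set such blocks aside until the remaining load is below $\eta|B|$. This uses a fixed list of $O(1)$ halvings, and we choose the identity for those that are not needed.

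The blocks form an initial segment $B_0$ of $B$ with
$$
\lambda(B_0)\ge\max\{(1-\eta)|B_0|,\ \lambda(B)-\eta|B|\}.
$$
Hence, for every $t\le|B|$, the first $t$ positions of $B$ have load at least $\min\{t,\lambda(B)\}-\eta|B|-E$. Apply this to $B=(m-2x,m+2x]$. The whole string has load $m$. So each prefix $[1,t]$ ending in $B$ gets load at least $\min\{t,m\}-u(2x)-4\eta x-E$, and after the step
\begin{equation}\label{eq:cen}
u(x/2)\le2u(2x)+8\eta x+2E .
\end{equation}

Now put $\Psi(x)=\sum_{j\ge0}64^ju(8^jx)$. Start with the least power of two $x\ge n$, for which $\Psi(x)=0$. Suppose that $x\ge n^{3/4}$ and $\Psi(x)\le\beta x$. Sweep with $x_j=8^jx$ and $x_j'=2x_j$. By \eqref{eq:sweep} and $1/64+\delta\le1/32$, some outcome gives a new potential $\Psi_1$ with
$$
\Psi_1(2x)\le\Psi(x)/32+O(En^2/x^2)\le\beta x/32+o(x).
$$
Sweep again from radius $2x$, choosing an outcome with $\Psi_2(4x)\le\Psi_1(2x)/32+o(x)$. This sweep leaves $u(2x)$ unchanged. Then make the central step, which leaves $\Psi_2(4x)$ unchanged. By \eqref{eq:cen}, the potential at $x/2$ is now
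$$
u(x/2)+64\Psi_2(4x)\le4\Psi_1(2x)+8\eta x+o(x)\le\beta x/2 .
$$
So the hypothesis holds with $x/2$ in place of $x$. Repeat until $x<n^{3/4}$.
\end{proof}

\begin{lem}\label{le:clean}
There are a schedule and a radius $x\le n^{0.9}/2$ with the following property. If $\E u(y)\le3n^{3/4}$ for all $y\ge n^{3/4}$, then some outcome gives $\Pr(u(x)\le C\log n)\ge1/2$.
\end{lem}

\begin{proof}
Put $J=\lceil\log_2n\rceil$, $w_0=\lceil n^{4/5}\rceil$ and $w_{t+1}=w_t+\lceil w_t/100\rceil$. Make $4J$ independent random sweeps, where sweep $t=0,1,\dots$ has $x_j=2^jw_t$ and $x_j'=2^jw_{t+1}$. The final radius $x=w_{4J}\le1.011^{4J}w_0$ is at most $n^{0.9}/2$.

Let $\mathcal A_t$ be the event that the condition in \eqref{eq:sweep} held for all $j$ before each of the first $t$ sweeps. Let $U_{t,j}$ be the expectation of $u(2^jw_t)1_{\mathcal A_t}$ after $t$ sweeps, taken over $Z$ and the sweeps. Then $U_{t,J}=0$ and
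$$
U_{t+1,j}\le(1-\delta)U_{t,j+1}+\delta U_{t,j}+C_1\qquad(0\le j<J).
$$
Induction on $t$ gives two bounds:
$$
U_{t,j}\le3n^{3/4}+C_1t,\qquad
U_{t,j}\le2C_1(J-j)+n\,2^{J-j}\Big(\frac{1+\delta}2\Big)^t .
$$
By the first bound and Markov's inequality, $\Pr(\mathcal A_t\setminus\mathcal A_{t+1})=O(n^{-1/20})$. So $\Pr(\mathcal A_{4J})\ge3/4$. By the second, $U_{4J,0}\le2C_1J+1$. Hence $u(x)\le C\log n$ with probability at least $1/2$, and we fix an outcome that does at least as well as the average.
\end{proof}

\subsection{Proof of Theorem \ref{th:sort}}

We construct the lists recursively. For lengths at most $n$ and all $m$, let $F(n)$ bound the size of the list, and let $p^m/F'(n)$ be the number of prefixes guaranteed. For bounded $n$ the identity suffices.

Let $n$ be large, and assume that $|S|=p^m$. Let $N_1$ and $N_2$ be the numbers of outcomes of the schedules in Lemmas \ref{le:one} and \ref{le:clean}. One outcome $g_1$ satisfies the conclusion of Lemma \ref{le:one} on a subset $S_1$ with $|S_1|\ge|S|/(2N_1)$.

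Let $Z$ now be uniform on $g_1(S_1)$. For a uniform law, the load of a final segment is the logarithm of the number of points sharing the preceding digits. Passing to $S_1$ does not increase it. The vacancy of an initial segment increases by at most $\log_p(2N_1)$. So $u(y)\le n^{3/4}+O(\log^2n)+\xi$ for all $y\ge n^{3/4}$, and Lemma \ref{le:clean} applies. Let $g_2$ and $x$ be its outcome and radius.

Put $a=(m-x)_+$ and $R_0=4N_1p^{C\log n}$. Let $B=(a,m+x]\cap[1,n]$, which has length at most $n'=n^{0.9}$. Keep the points of $g_2g_1(S_1)$ with $u(x)\le C\log n$, and delete their digits after $B$. The bound on the load of the deleted segment shows that at least $p^m/R_0$ strings remain. The bound on the vacancy of $[1,a]$ shows that at most $R_0p^{m-a}$ of them share a prefix of length $a$.

There are at most $p^a$ such prefixes. So at least $p^a/(2R_0^2)$ of them have at least $p^{m-a}/(2R_0)$ continuations in $B$. Let $m'$ be the largest integer with $p^{m'}\le\max\{1,p^{m-a}/(2R_0)\}$, and apply to the digits in $B$ the list for $(|B|,m')$. One of its members $g_3$ succeeds for at least a fraction $1/F(n')$ of these sets of continuations. Since $a+m'\le m$, the number of prefixes of length $m$ in $g_3g_2g_1(S)$ is at least
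$$
\frac{p^a}{2R_0^2F(n')}\cdot\frac{p^{m'}}{F'(n')}\ge\frac{p^m}{4pR_0^3F(n')F'(n')} .
$$
We take as our list all the compositions $g_3g_2g_1$. Then
$$
F(n)\le N_1N_2F(n'),\qquad F'(n)\le4pR_0^3F(n')F'(n').
$$
Here $\log(N_1N_2R_0)=O(\log^\kappa n)$ and $\log n'=0.9\log n$. Summing geometric series gives first $\log F(n)=O(\log^\kappa n)$ and then $\log F'(n)=O(\log^\kappa n)$. In the same way, each member of the list consists of $O(\log^2n)$ halvings. The list is produced by enumerating outcomes. \qed

\end{document}
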